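# High-multiplicity Unconstrained Traveling Tournament Problem (repeaters allowed) is NEXP-complete with a constant number of cities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sufficiently large constant number of cities, the unconstrained Traveling Tournament Problem with repeaters allowed is NEXP-complete when the number of teams in each city is written in binary. When the teams are listed one by one, the same decision problem is in P if and only if E = NE.

**Keywords:** Traveling Tournament Problem, high multiplicity, NEXP-complete, Traveling Salesman Problem

## 1. Introduction

The Traveling Tournament Problem (TTP) of Easton, Nemhauser and Trick [7] asks for a double round-robin schedule with the least total travel; see [12] for a survey. Bhattacharyya [3] proved that the unconstrained version, UTTP, is NP-hard. Imahori, Matsui and Miyashiro [10] gave a 2.75-approximation algorithm for it, and Bendayan, Cheriyan and Cheung [2] ruled out a PTAS unless P = NP. Zhao and Xiao [13] extended APX-hardness to every fixed bound of at least three on trip length.

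The reductions in [2, 3] start from the Traveling Salesman Problem (TSP), and they let many teams share a city. The instances of [2] have $10m(m+1)$ teams in only $m+1$ cities. We ask how far the number of cities can be reduced.

With a constant number of cities the TSP is trivial. It stays polynomial even if each city must be visited a number of times given in binary [5]. We show that UTTP, with repeaters allowed, behaves very differently. For some constant number of cities it is NEXP-complete when the numbers of teams are given in binary. Under the usual encoding, its decision version is polynomial exactly when E = NE. One cannot expect NP-hardness or APX-hardness here: under the usual encoding, either would imply NP $\subseteq$ P/poly. We know of no earlier hardness result for UTTP with a bounded number of cities. Our constant is large, and we have not tried to reduce it.

The proof rests on a parity observation: every city holds an even number of teams on every day. We use it to force teams to pass through a gadget two at a time. They cannot all follow the same route, and avoiding collisions amounts to simulating a Turing machine.

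The closest result in spirit is due to Gottesman and Irani [8], who proved that tiling an $N\times N$ grid with a fixed set of tiles and prescribed corners is NEXP-complete for binary $N$. Lemma 6 is a variant of their theorem suited to our gadget. The link with E versus NE follows Book [4]. Our schedule combines a paired form of the circle method, which is used in [10], with an embedding lemma in the style of Cruse [6] and Hilton [9].

### 1.1. The Traveling Tournament Problem

An instance of UTTP has an even number $n$ of teams and a symmetric matrix $D$ of nonnegative integer distances satisfying the triangle inequality. A *schedule* has $2n-2$ days. Every team plays once a day, and any two teams meet once at each of their venues. A team starts at home, travels directly from each venue to the next, and finishes at home. The cost of the schedule is the total distance travelled.

A *road trip* is a maximal run of away games, and its length is unrestricted. As in [10], *repeaters are allowed* throughout: two teams may meet on consecutive days.

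A *city* is a maximal set of teams at distance zero from one another. The problem *$k$-city UTTP* asks whether an instance with at most $k$ cities has a schedule whose cost is at most a given bound. In its *high-multiplicity* version, the input consists of the bound, the distances between cities and the number of teams in each city, all in binary.

### 1.2. Exponential time and good sequences

The classes E and NE are deterministic and nondeterministic time $2^{O(\ell)}$, where $\ell$ is the input length. NEXP is nondeterministic time $2^{\operatorname{poly}(\ell)}$. By padding, E = NE implies EXP = NEXP.

**Proposition 1 (standard).** *Some language in NE is both NE-complete under linear-time reductions and NEXP-complete under polynomial-time reductions.*

An example is the bounded acceptance problem for nondeterministic Turing machines, with the time bound in binary.

**Definition 1.** Let $\Sigma$ be a finite alphabet, let $R\subseteq\Sigma^q$ be nonempty, and let $d_1,\dots,d_q$ be positive integers. A sequence $\sigma:\mathbb Z\to\Sigma$ is *good at $i$* if $(\sigma(i+d_1),\dots,\sigma(i+d_q))\in R$.

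## 2. Construction of a UTTP instance from a sequence problem

Fix $\Sigma$, $q$ and $R$. Implied constants depend only on these. We are given $d_1,\dots,d_q$ and a sufficiently large integer $Q$.

**The graph.** We first define a graph $G$ that does not depend on the $d_j$ or on $Q$. A *type* is an element of the disjoint union of $R$ and $\Sigma$, and is called a *tuple* or a *symbol* accordingly. Number the types cyclically, so that $\kappa\pm1$ is defined for every type $\kappa$.

The graph has vertices $A$ (the *hub*), $B$ and $M$, two *ports* $P_0,P_1$, and the edges
$$BM,\quad MA,\quad AP_0,\quad AP_1,\quad P_0P_1 .$$
Between the ports and $B$ lies a sequence of *stages*, one for each $(j,\theta)\in\{1,\dots,q\}\times\Sigma$.

Stage $(j,\theta)$ contains a triangle $\{\Delta,Y_0,Y_1\}$, called its *core*. Each type has an *order* on this core:

- a tuple $\rho$ has order $(\Delta,Y_\beta,Y_{1-\beta})$, where $\beta=1$ if $\rho_j=\theta$ and $\beta=0$ otherwise;
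- a symbol $\varsigma$ has order $(Y_{1-\beta},Y_\beta,\Delta)$, where $\beta=1$ if $\varsigma=\theta$ and $\beta=0$ otherwise.

For each type $\kappa$, the stage also has three *nodes* $e_\kappa,f_\kappa,g_\kappa$ and the arcs
$$g_{\kappa-1}\to f_\kappa,\qquad f_\kappa\to e_\kappa,\qquad e_\kappa\to g_\kappa,\qquad e_\kappa\to f_\kappa .$$
Add the following further arcs for each $\kappa$:

- from $f_\kappa$ to the first core vertex in the order of $\kappa$, and from the last one to $g_\kappa$;
- from $g_{\kappa-1}$ to the node $e_\kappa$ of the next stage, or to $B$ if the stage is the last;
- into $e_\kappa$ of the first stage, from $P_1$ if $\kappa$ is a tuple and from $P_0$ if $\kappa$ is a symbol.

Finally, remove the directions as in the textbook reduction from directed to undirected Hamiltonicity. Each node $v$ becomes a path $v^-v^\circ v^+$ of three *auxiliary vertices*. Arcs entering $v$ become edges at $v^-$, and arcs leaving $v$ become edges at $v^+$.

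The ports and stages form the *gadget* $\Gamma$. Let $\mathcal U$ be the family consisting of $\{P_0,P_1\}$, the vertex sets of the stages, and the cores.

The *route* of type $\kappa$ is the following path through $\Gamma$. It starts with $P_0,P_1$ if $\kappa$ is a tuple, and with $P_1,P_0$ if $\kappa$ is a symbol. In every stage it then visits
$$e_\kappa,\ f_\kappa,\ \text{the core in the order of }\kappa,\ g_\kappa,\ f_{\kappa+1},e_{\kappa+1},g_{\kappa+1},\ \dots,\ f_{\kappa-1},e_{\kappa-1},g_{\kappa-1}.$$

**Lemma 1.** *Up to direction, the Hamiltonian cycles of $G$ that visit each set of $\mathcal U$ consecutively are exactly those of the form $A$, a route, $B$, $M$.*

*Proof.* Cycles of this form have the stated property. Conversely, contracting the pair of ports and each stage turns $G$ into a cycle. Hence a Hamiltonian cycle with the property can be directed to visit $A$, the ports, the stages in order, $B$ and $M$.

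Consider one stage. The cycle enters it at some $e_\kappa^-$ and leaves it at some $g_\lambda^+$. Each $v^\circ$ has degree two, and every edge between two nodes joins a $+$ vertex to a $-$ vertex. Working from the two ends towards the core, we see that every node is traversed from $-$ to $+$. Thus the cycle follows the arcs.

For $\lambda\ne\kappa$, the node $e_\lambda$ can only be entered from $f_\lambda$. So the core is entered from $f_\kappa$. If $e_\kappa$ were followed by $g_\kappa$, the cycle would use up all the nodes in reaching $f_\kappa$, and none would remain to follow the core. Hence the stage begins with $e_\kappa,f_\kappa$ and the core.

The usable arcs among the remaining nodes form a single path from $g_\kappa$ to $g_{\kappa-1}$, which the cycle must follow. This fixes the order inside the core, and the next stage is again entered at $e_\kappa$. The order of the ports is fixed by the arc entering the first stage. $\square$

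**The teams.** Place one team at each port and at each $Y_0$ and $Y_1$. Place $2d_j$ teams at the vertex $\Delta$ of stage $(j,\theta)$, and $2Q$ teams at each auxiliary vertex. Let $S$ be the number of teams in $\Gamma$. It is even and exceeds $Q$ and every $d_j$. Set
$$W=S^4,\qquad b=S^8,\qquad a=S^{11}.$$
Place $a$ teams at $A$, $b$ teams at $B$, and two teams $z,z'$ at $M$. We also write $A,B,M,\Gamma$ for the corresponding sets of teams, and we put $C=\Gamma\cup M$. There are $n=a+b+S+2$ teams.

**The distances.** The distance between teams $x,y$ placed at vertices $u,v$ is the sum of three terms:

1. $0$ if $u=v$, $1$ if $uv$ is an edge of $G$, and $2$ otherwise;
2. the number of sets in $\mathcal U$ that contain exactly one of $u,v$;
3. $W$ if exactly one of $x,y$ is $z$, and $0$ otherwise.

Each term satisfies the triangle inequality. The instance has $|V(G)|+1$ cities.

A team makes a *move* when it travels between different vertices of $G$. Since it visits every venue, each team travels at least
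$$\tau=|V(G)|+2|\mathcal U|+2W .$$
A team that travels $\tau+\varepsilon$ makes at most $|V(G)|+\varepsilon$ moves. The third term costs $z$ exactly $2W$ per road trip, and costs every other team exactly $2W$.

Call a team *perfect* if it travels exactly $\tau$. A team other than $z$ is perfect if and only if its moves trace a cycle of Lemma 1. At each vertex other than its own, it then stays for as many days as there are teams placed there. It is *forward* if it follows the cyclic order $A,\Gamma,B,M$, and *backward* otherwise.

The following property is the purpose of the gadget.

> $(*)$ Suppose a visitor starts the route of a tuple $\rho$, and another starts the route of a symbol $\varsigma$ exactly $2d_j$ days later. They reach the pair $\{Y_0,Y_1\}$ of stage $(j,\theta)$ on the same day. They arrive at different vertices if and only if the statements $\rho_j=\theta$ and $\varsigma=\theta$ are both true or both false.

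Indeed, all routes reach this core after the same number of days, and the first visitor then spends $2d_j$ days at $\Delta$.

**Lemma 2.** *Suppose $\sigma$ has period $Q$ and is good everywhere. Let two visitors enter $\Gamma$ on day $2i$, for every $i\in\mathbb Z$. Their games can be arranged so that each visitor follows a route and meets every team of $\Gamma$ once, and each team of $\Gamma$ has exactly one visitor on every day.*

*Proof.* In pair $i$, give one visitor the tuple $(\sigma(i+d_1),\dots,\sigma(i+d_q))$ and the other the symbol $\sigma(i)$. These two traverse the ports in opposite orders. By $(*)$, every second day two visitors reach each pair $\{Y_0,Y_1\}$, and they too traverse it in opposite orders.

Any other vertex has $2d$ teams, where $d=d_j$ or $d=Q$. Divide the visitors into $2d$ classes, according to $i\bmod d$ and whether they carry a tuple or a symbol. Successive members of a class arrive at this vertex exactly $2d$ days apart, and each stays for $2d$ days. So exactly one member of each class is present on any day. Number the classes and the teams of the vertex modulo $2d$, and let class $\gamma$ play team $\gamma+t$ on day $t$. $\square$

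Split each of $A,B,M,\Gamma$ into *blocks* of two teams, called *mates*. The next lemma is a form of the classical embedding theorem for 1-factorizations [6, 9]. We prove it by Baranyai's flow method [1]. It does not concern venues.

**Lemma 3.** *Let $H$ be a union of blocks, with $h$ teams. Suppose that games among the teams outside $H$ have been scheduled on $n-2$ days. Suppose that each of these teams is idle on exactly $h$ days, and that at most $h$ of them are idle on any day. Then games involving $H$ can be added so that every team plays on every day, and each team of $H$ meets every other team except its mate exactly once.*

*Proof.* Add an extra day on which the teams outside $H$ play their mates. We schedule the teams of $H$ one at a time. When $h$ teams remain, we maintain that every scheduled team is idle on exactly $h$ days, and that the number $c_t$ of idle scheduled teams on day $t$ is at most $h$. Since $n$ is even, $c_t\equiv h\pmod 2$.

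Form a bipartite graph with the $n-1$ days on one side, and the $n-h$ scheduled teams and a vertex $\star$ on the other. Join day $t$ to each team idle on that day with weight $1/h$, and to $\star$ with weight $(h-c_t)/h$. Every day and every team has total weight $1$, and $\star$ has total weight $h-1$.

By integrality of flows, there is an integral weighting with the same totals that uses only edges of positive weight. Let the new team play the teams selected by this weighting, and let it be idle on the days assigned to $\star$. Every scheduled team is now idle on $h-1$ days. Each $c_t$ changes by one, and it increases only if $c_t\le h-2$. So the invariant holds with $h-1$ in place of $h$.

At the end, the teams of $H$ play one another on the extra day. Rename them so that these games are between mates, and delete that day. $\square$

**Lemma 4.** *If some sequence of period $Q$ is good everywhere, then there is a schedule of cost at most $n\tau+W$.*

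*Proof.* Put $m=n/2$, $p=b/2$, $r=m-p$ and $s=S/2$. Group the days into *slots* of two days. The tournament consists of an opening slot $0$, a *first half* with slots $1,\dots,m-1$, and a *second half* with slots again numbered $1,\dots,m-1$. We choose the opponents first and the venues afterwards.

The *cyclic schedule* for blocks $1,\dots,\ell$ lets blocks $i$ and $j$ meet in slot $i+j-\ell-1\pmod m$. If $i\ne j$, they play the four games between them. If $i=j$, the mates play each other twice. Block $i$ is idle exactly in slots $i,\dots,i+m-\ell-1$. In particular, no block is idle in slot $0$.

*Step 1: two cyclic schedules.* Use the cyclic schedule for the $p$ blocks of $B$ in slot $0$ and the first half. Use the cyclic schedule for the $r$ blocks of $A\cup C$ in slot $0$ and the second half. In the latter, $M$ is block $1$, the hub blocks are $2,\dots,r-s$, and the last $s$ blocks form $\Gamma$.

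In the second half, each team outside $B$ is idle for $b$ consecutive days, and at most $b$ of them are idle at once. Complete the second half by Lemma 3 with $H=B$. For $s<i\le r-s$, hub block $i$ now meets
$$\Gamma\text{ in slots }i-s,\dots,i-1,\qquad B\text{ in slots }i,\dots,i+p-1,\qquad M\text{ in slot }i+p .$$
Block $M$ meets $B$ in slots $1,\dots,p$ and plays itself in slot $p+1$.

*Step 2: rerouting in the second half.* For the blocks $s<i\le r-s$, rearrange the games against $\Gamma$ according to Lemma 2. Each of these teams plays $\Gamma$ on the same days as before.

In slot $t$, the teams of $\Gamma$ originally played blocks $t+1,\dots,t+s$, provided $t\le r-s$. So in slots $s,\dots,r-2s$, each of them has exactly one game a day against the rerouted blocks, both before and after the change. The only other affected slots are
$$1,\dots,s-1\qquad\text{and}\qquad r-2s+1,\dots,r-s-1 .$$
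In these slots, cancel all games of $\Gamma$ other than the rearranged ones. No cancelled game involves $B$ or $M$. On each of these fewer than $2S$ days, an even number of teams, at most $2S$, are now idle. They lie in $\Gamma$ or in the hub blocks $2,\dots,s$.

Pair up the idle teams on each such day. For each pair $u,v$, choose a game $xy$ of that day between hub teams whose blocks are numbered above $s$ and have not been chosen before. Replace it by the games $ux$ and $vy$. There are $O(S^2)$ pairs, and each day has at least $(a-b-S-2)/2$ games between hub teams before these replacements, so the choices can be made. No two teams meet more than twice.

Let $F$ consist of the hub blocks $2,\dots,s$ and the chosen blocks, and let $H=A\setminus F$. Then $|F|=O(S^2)$. Every team plays on each day of slot $0$ and of the second half. Step 2 changed the number of meetings only for pairs inside $\Gamma\cup F$.

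*Step 3: the first half.* The games still missing are:

- one game between each team of $H$ and every other team except its mate;
- one game between each team of $B$ and each team of $C\cup F$;
- some games inside $C\cup F$.

Block $i$ of $B$ is idle in slots $i,\dots,i+r-1$. Let it meet $M$ in slot $i$, and let it meet $\Gamma$ in its last $s$ idle slots according to Lemma 2.

No games have yet been placed in slots $p+1,\dots,r-s$, which contain $a-b+2$ days. There remain $O(S^{10})$ missing games that do not involve $H$. Put them on distinct days in these slots.

Each team outside $H$ now lacks only its $|H|$ games against $H$, so it is idle on exactly $|H|$ days. Also $n-|H|\le|H|$. Hence Lemma 3 completes the first half, and every two teams meet exactly twice.

*Step 4: venues.* Order the four sets of teams as $B,M,\Gamma,A$. Suppose two teams from different sets meet exactly once in the first half. That game is hosted by the team from the later set, and their other game by the team from the earlier set. The first game between $z$ and $z'$ is hosted by $z'$. All other pairs assign their two venues arbitrarily.

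*The cost.* Each team of $B$ makes one circuit $B,M,A,\Gamma,B$ in the first half. Each team of $H$ makes one circuit $A,\Gamma,B,M,A$ in the second half. All these teams are perfect.

Team $z$ has a single road trip. It runs from slot $p+1$ of the first half to the first day of slot $p+1$ of the second half. Thus the third term of the distance costs every team exactly $2W$, and the first two terms cost $O(1)$ per move. It remains to count the moves of $C\cup F$.

A team of $F$ is at $A$ except for one run of days at $B$ and at most $S+2$ further days. It makes $O(S)$ moves.

For a team of $C$, disregard its $O(S^2)$ games against $C\cup F$. In the second half it is then at home, apart from one run of days at $B$. In the first half, a team of $M$ is at home in slots $1,\dots,p$ and at $A$ afterwards. A team of $\Gamma$ is at $A$ in slots $1,\dots,r-s$ and at home in slots $r,\dots,m-s$, which leaves $O(S)$ days. So each team of $C$ makes $O(S^2)$ moves.

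The total cost is therefore $n\tau+O(S^3)$, which is at most $n\tau+W$ for large $Q$. $\square$

**Lemma 5.** *If there is a schedule of cost at most $n\tau+W$, then some sequence is good at $10Q$ consecutive positions.*

*Proof.* At most $W$ teams are imperfect. A second road trip would cost $z$ an extra $2W$, so $z$ is away during a single interval $J$ of $n-1$ days.

Call a team *special* if it is imperfect or belongs to $C$, and *ordinary* otherwise. Together, the special teams make at most $|V(G)|(W+S+2)+W\le S^5$ moves. Reversing time preserves the cost and exchanges forward and backward teams. We may therefore assume that at least $b/3$ ordinary teams of $B$ are forward.

An ordinary team $x\in B$ is away from the vertex $B$ during one interval $I_x$ of $n-b$ days. We claim that
$$|I_x\setminus J|\le 4b. \tag{1}$$
At least $a-W$ ordinary hub teams visit $z$, on distinct days outside $J$. Each of them visits $x$ within $b+1$ days of visiting $z$. So none of these visits to $z$ falls in $I_x$, except possibly in its first or last $b+1$ days. There are $n-1$ days outside $J$, and hence
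$$|I_x\setminus J|\le (n-1)-(a-W)+2(b+1)\le4b .$$

Let $T$ be the last day of $J$, and let $y\in B$ be ordinary and forward. Team $y$ visits $z$ on one of the first two days of $I_y$. That day is outside $J$, and by (1) it precedes $J$. Thus $I_y$ starts between $1$ and $4b$ days before $J$ does, and it ends in $[T-5b,\,T-b]$.

Let $t_y$ be the day on which $y$ plays at $P_0$. It is among the last $S$ days of $I_y$. The days $t_y$ are distinct, and $b/3>(2S^2+1)S^5$. So we can fix $y$ such that no special team moves during
$$I=[t_y-S^2,\ t_y+S^2]\subseteq[T-6b,\ T-b/2].$$

*No ordinary backward team is in $\Gamma$ during $I$.* A backward hub team would have visited $z$ at most $b+S+2$ days earlier, on a day of $J$. This is impossible. A backward team $x\in B$ begins $I_x$ in $\Gamma$. Then $I_x$ would start after day $T-7b$, contradicting (1).

*No team moves between $B$ and $M$ during $I$.* Such a team would be ordinary. It would visit $z$ within two days of the move, while $z$ is away.

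Consequently, during $I$ the number of teams at the vertex $B$ changes only through forward teams arriving from $\Gamma$. This number is even on every day, because the teams at $B$ play one another. Let $\alpha(t)$ be the number of ordinary forward teams whose first day in $\Gamma$ is $t$. These teams reach $B$ on day $t+S$. So $\alpha(t)$ is even whenever $t$ and $t+S$ lie in $I$.

The two port teams are special, and both are at home when $y$ visits them. They are therefore at home throughout $I$. On each day of $I$ after the first, their two opponents have just moved, and so are ordinary and forward. This gives
$$\alpha(t-1)+\alpha(t)=2 .$$
It follows that $\alpha$ alternates between $2$ and $0$ on $[t_y-S^2,\ t_y+S^2-S]$. We obtain at least $S^2-S$ successive pairs of teams entering $\Gamma$ two days apart.

The teams of a pair start at different ports. So in the $i$-th pair, one follows the route of a tuple $\rho(i)$ and the other that of a symbol $\sigma(i)$. Two visitors cannot be at $Y_0$, or at $Y_1$, on the same day. Applying $(*)$ for every $\theta$ gives $\rho(i)_j=\sigma(i+d_j)$ whenever both pairs exist.

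Extend $\sigma$ arbitrarily to $\mathbb Z$. Since $\rho(i)\in R$ and $d_j<S$, the sequence $\sigma$ is good at $S^2-2S\ge10Q$ consecutive positions. $\square$

## 3. NEXP-completeness of UTTP with few cities

We now prove the main result.

**Theorem 1.** *There is a constant $k_0$ such that the following hold for every fixed $k\ge k_0$, with repeaters allowed.*

1. *High-multiplicity $k$-city UTTP is NEXP-complete.*
2. *Under the usual encoding, $k$-city UTTP is in P if and only if* E = NE.
3. *Under the usual encoding, its minimization version has no fully polynomial-time approximation scheme unless* E = NE.

The remaining ingredient is a fixed relation $R$ whose shifts $d_j$ can encode a computation. We identify binary strings with positive integers.

**Lemma 6.** *For every language $K\in\mathrm{NE}$ there are $\Sigma$, $q$ and $R$ with the following property. Given $x$, one can compute in time polynomial in $\log x$ positive integers $Q,d_1,\dots,d_q$, bounded by a polynomial in $x$, such that:*

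- *if $x\in K$, some sequence of period $Q$ is good everywhere;*
- *if $x\notin K$, no sequence is good at $10Q$ consecutive positions.*

*Moreover, $Q$ can be made larger than any prescribed constant.*

*Proof.* The unary version of $K$ is in NP. Take a one-tape nondeterministic machine for it, modified to run forever once it accepts. Choose a sufficiently large power of two $N\ge x+2$, polynomially bounded in $x$. On input $1^x$, the machine then stays within the first $N-1$ cells. It has an infinite computation if $x\in K$, and otherwise all its computations halt within $N$ steps.

We write a computation tableau row by row. Each row is a wall followed by $N-1$ cells. A cell holds a tape symbol, and the scanned cell also holds the transition about to be made. A fixed local rule then specifies the legal contents of a cell in terms of the three entries above it.

A symbol $\sigma(i)$ consists of three bits $h(i),h'(i),w(i)$ and a tableau entry $c(i)$. Define
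$$\mu(i)=h(i)\oplus h(i-1),\qquad \nu(i)=h'(i)\oplus h'(i-1).$$
Call $i$ an *origin* if $\mu(i)=\nu(i)=1$. Impose the following conditions at $i$.

- (a) $h(i+N)\ne h(i)$ and $h'(i+N+1)\ne h'(i)$.
- (b) $w(i+1)=1$ if and only if either $i$ is an origin, or $w(i)=1$ and $\mu(i)=0$.
- (c) If $w(i)=1$, then $\nu(i)=0$ and $\nu(i+1)=\mu(i)$.
- (d) $c(i)$ is a wall if and only if $\mu(i)=1$.
- (e) Suppose $\mu(i)=0$ and $w(i)=1$. If $i-1$ is an origin, then $c(i)$ holds the tape symbol $1$ and an initial transition. Otherwise $c(i)$ is unscanned; its tape symbol is blank if $i-x-1$ is an origin, and equals that of $c(i-1)$ if not.
- (f) If $\mu(i)=w(i)=0$, then $c(i)$ is legal below $c(i-N-1),c(i-N),c(i-N+1)$.

These conditions form one fixed relation among the symbols at a constant number of offsets from $i$. Only the offsets depend on $x$. Add $N+2$ to each offset to obtain positive integers $d_1,\dots,d_q$, and put $Q=2N(N+1)$.

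Suppose $x\in K$. Take $h(i)=\lfloor i/N\rfloor\bmod2$ and $h'(i)=\lfloor i/(N+1)\rfloor\bmod2$. The origins are the multiples of $N(N+1)$. Let $w=1$ exactly on the $N$ positions after each origin. Starting at each origin, write the first $N+1$ rows of an infinite computation. This sequence has period $Q$ and satisfies all the conditions.

Conversely, suppose the conditions hold at $10Q$ consecutive positions, and work within this range. By (a), $\mu$ has period $N$ and $\nu$ has period $N+1$, and each has an odd number of ones per period. Define the *gap* of a one as the distance to the next one of the same sequence.

By (b) and (c), the gap of $\nu$ at an origin exceeds the gap of $\mu$ there by exactly one. The periods are coprime, so any one of $\mu$ and any one of $\nu$ coincide after translation by multiples of their periods. Hence all gaps of $\mu$ equal some $g$, and all gaps of $\nu$ equal $g+1$. Since $N/g$ is odd and $N$ is a power of two, $g=N$.

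Thus the origins are $N(N+1)$ apart. Between two successive origins, $w=1$ exactly on the first $N$ positions. By (d)–(f), the entries there form $N+1$ rows of a computation on $1^x$, each recording a transition. Therefore $x\in K$. $\square$

### 3.1. Proof of Theorem 1

Let $K$ be the language of Proposition 1. Apply Lemma 6 and then the construction of Section 2. The graph $G$ is fixed, and we set $k_0=|V(G)|+1$. By Lemmas 4 and 5,
$$x\in K\iff\text{the instance has a schedule of cost at most }n\tau+W. \tag{2}$$
The numbers of teams, the distances and the bound are all polynomially bounded in $x$. They can be computed in time polynomial in $\log x$.

For part 1, (2) is a polynomial-time reduction from $K$ to the high-multiplicity problem. That problem is in NEXP, because a schedule can be guessed and checked in exponential time.

For part 2, the instance can be written out team by team in time polynomial in $x$. If $k$-city UTTP is in P, then (2) puts $K$ in E, and so E = NE.

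Conversely, define the *profile* of a schedule to be the number of teams in each city, together with the number $m_{uv}$ of journeys from $u$ to $v$ for all cities $u,v$. The cost of the schedule is $\sum_{u,v}m_{uv}D(u,v)$. There are $n^{O(k^2)}$ candidate profiles, each of binary length $\Theta(\log n)$. Whether a candidate belongs to some schedule can be decided in NE by guessing the schedule. If E = NE, we can therefore test all candidates in time polynomial in $n$ and find the optimal cost.

For part 3, the distances in our instances are at most $n$, so the optimal cost is an integer no larger than $2n^3$. A fully polynomial-time approximation scheme with error $1/(3n^3)$ would find it exactly. By (2), this gives E = NE. $\square$

The same profiles show why NP-hardness and APX-hardness cannot be expected with a constant number of cities.

**Proposition 2.** *For fixed $k$ and under the usual encoding, UTTP with at most $k$ cities can be solved optimally by polynomial-size circuits. Hence it is neither NP-hard nor APX-hard unless* NP $\subseteq$ P/poly.

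*Proof.* Number the teams city by city. As advice for a given $n$, store one schedule for each attainable profile. On any input, return the cheapest stored schedule with the right number of teams in each city. $\square$
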